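\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}[1]{\noindent\textbf{Proof of #1.}}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{The Exact Efficiency Bound for the Integrated Jump Beta under Microstructure Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

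\begin{document}
\maketitle

\begin{abstract}
This paper determines the best possible limit distribution for estimators of the daily integral of a time-varying jump beta, when prices are observed with microstructure noise and the market jumps have activity index $r\in(0,2)$.
We construct a de-biased realized integrated jump beta estimator and prove a stable central limit theorem at the rate $m^{-r/(2r+4)}$, where $m$ is the number of observations.
The theorem allows stochastic volatility, leverage, and serially dependent noise, and neither the estimator nor its confidence interval requires knowledge of $r$.
The asymptotic variance is explicit: its constant is a hypergeometric integral, obtained from a Riccati equation driven by a stable subordinator.
We then show that, in a benchmark model with Gaussian noise and stable jumps, no estimator is asymptotically more concentrated, even if it knows every parameter of the model.
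\end{abstract}

\section{Introduction}

An asset can respond differently to the diffusive movements of the market and to its jumps, so its systematic risk is described by a continuous beta and a jump beta \citep{TB10}.
Both may change within a trading day.
For the continuous beta, this is handled by estimating its daily integral.
For example, \citet{MZ09} and \citet{AKX20} aggregated local regressions, and \citet{KY26} used splines.
\citet{KOSW22} developed the realized integrated beta ($RIB$), a de-biased estimator with a feasible central limit theorem under dependent microstructure noise.
In contrast, the efficiency theory for the jump beta treats it as a constant.
Under that assumption, \citet{LTT17a} derived an efficiency bound and an optimally weighted jump regression, \citet{LTT17b} proposed a robust version, and \citet{ZLTT22} considered a beta common to the two components.

This difference matters for the study of beta dynamics.
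\citet{KOSW22} allow both betas to vary over time.
They find strong auto-correlation in $RIB$ but little in daily jump regression coefficients, and so they model only the continuous beta.
However, a jump regression is dominated by the few largest jumps of the day, and it does not measure the daily integral at any sampling frequency (see Proposition \ref{prop-LS}).
Thus, it is natural to ask what the counterpart of $RIB$ is for the jump beta.
Specifically, what is the most concentrated limit distribution that an estimator of the integrated jump beta can have with noisy prices, and can a feasible procedure attain it?

In this paper, we answer this question for infinitely active market jumps.
First, we construct the realized integrated jump beta ($RJB$) estimator.
It measures the jumps with a matrix-valued pre-averaging filter, combines their ratios by an optimal quadrature rule, and removes an errors-in-variables bias.
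Second, we establish its stable central limit theorem, compute the asymptotic variance explicitly, and give a feasible confidence interval.
Third, we prove a lower bound that matches the whole limit distribution, including its constant.
We know of no published limit theorem or efficiency bound for this quantity.

Several ingredients come from earlier work.
The optimality of the double exponential weight in scalar pre-averaging is due to \citet{K17}, and \citet{BNW19} located jumps in noisy prices by maximizing local statistics.
Optimal quadrature of Brownian paths is classical \citep{R00}, and our de-biasing term is a divergence correction in the manner of \citet{S81}.
The optimal weights turn out to be given by the landscape function \citep{FM12} of a random Schr\"odinger operator.
The transform method for the stationary Riccati variable of such operators goes back to \citet{FL60}; see \citet{BT08} and \citet{CTT11} for L\'evy potentials.
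We apply it to a pair of Riccati variables to compute the mean of the landscape function.

Section \ref{sec-2} introduces the model and the integrated jump beta.
Section \ref{sec-3} presents the estimator, its asymptotic theory, and the efficiency bound.
Section \ref{sec-4} concludes, and the Appendix gives the proofs.

\section{Integrated jump beta}\label{sec-2}

We write $|\cdot|$ for the Euclidean norm, and $C$ and $c$ for generic positive constants.
Let $X=(X_1,X_2)^\top$ be the log prices of the market and of an asset over one day, $[0,1]$.
We consider the continuous-time regression model in the vector form
\begin{equation}\label{model}
dX_t=\mu_t\,dt+\sigma_t\,dB_t+\binom{1}{\beta_t}dJ_t+\binom{0}{\gamma_t}dJ'_t,
\qquad d\beta_t=\mu_{\beta,t}\,dt+\sigma_{\beta,t}\,dB_t .
\end{equation}
Here $B$ is a multivariate Brownian motion, $J$ and $J'$ are the market and idiosyncratic jump processes, and $\beta_t$ is the jump beta, denoted by $\beta^d_t$ in \citet{KOSW22}.
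Let $\Sigma_t=\sigma_t\sigma_t^\top$ and $\nu_t=|\sigma_{\beta,t}|$.
The continuous beta is $\Sigma_{12,t}/\Sigma_{11,t}$.
Our target is the integrated jump beta
\[
I\beta^d=\int_0^1\beta_t\,dt .
\]
Prices depend on $\beta$ only through its values at market jump times, so we need these times to be dense.
We use the usual power law for small jumps \citep[cf.][]{AJ09}.

\begin{assumption}\label{A1}
~
\begin{enumerate}
\item[(a)] $B$, $J$, and $J'$ are mutually independent and $(\F_t)$-adapted, and their joint increments after $t$ are independent of $\F_t$.
\item[(b)] $J$ and $J'$ are pure-jump processes whose jumps of size at most one are compensated.
Their jump intensities are $A_t\,dt\,F(dx)$ and $dt\,F'(dx)$, where $A$ is deterministic and positive.
As $z\downarrow0$, $F(|x|>z)\sim z^{-r}$ and $F'(|x|>z)=O(z^{-r'})$ for some $r,r'\in(0,2)$.
\item[(c)] $\mu,\sigma,\gamma,\mu_\beta,\sigma_\beta$ are predictable and bounded, and $\Sigma^{-1}$ is bounded.
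Each $P\in\{\sigma,\mu_\beta,\sigma_\beta,A\}$ satisfies
\begin{equation}\label{modulus}
\E\sup_{t\le t'\le t+\delta}|P_{t'}-P_t|\le C\delta^{c}\quad\text{for all } t,\delta\ge0 .
\end{equation}
\end{enumerate}
\end{assumption}

\begin{remark}
Assumption \ref{A1} allows leverage, rough volatility, and co-jumps of price and volatility.
The bounds can be localized by clipping the coefficients.
Since $\nu_t$ may vanish, this covers a jump beta that follows the DR Beta dynamics of \citet{KOSW22}, for which $\nu_t=\nu(1-t)$.
\end{remark}

The following proposition shows that least squares does not recover $I\beta^d$ even from the true jumps.

\begin{proposition}\label{prop-LS}
Let $J$ be an $r$-stable L\'evy process independent of $\beta$, and let
$\beta^{LS}=\sum_{t\le1}\beta_t(\Delta J_t)^2/\sum_{t\le1}(\Delta J_t)^2$. Then
\[
\E[\beta^{LS}\mid\beta]=I\beta^d,\qquad
\mathrm{Var}(\beta^{LS}\mid\beta)=\Big(1-\frac r2\Big)\int_0^1(\beta_t-I\beta^d)^2dt .
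\]
\end{proposition}

Given $\beta$, these errors are independent across days.
Thus, when the daily beta paths form a stationary square-integrable sequence, every auto-correlation of $\beta^{LS}$ is that of $I\beta^d$ multiplied by $\mathrm{Var}(I\beta^d)/\mathrm{Var}(\beta^{LS})$.
This factor is below one whenever $\beta$ moves within the day.

\section{Statistical inferences}\label{sec-3}

We observe $Y_i=X_{t_i}+\epsilon_i$ at $t_i=i/m$, $i=0,\dots,m$.
The noise has the multiplicative form used for $RIB$, so it may be diurnal, price-dependent, and auto-correlated.

\begin{assumption}\label{A2}
We have $\epsilon_i=\vartheta_{t_i}\chi_i$, where $\vartheta$ is a bounded adapted $2\times2$ matrix process satisfying \eqref{modulus}.
The sequence $(\chi_i)$ is stationary, centered, independent of $\F=\F_1$, and has moments of all orders.
Its $\rho$-mixing coefficients satisfy $\rho_k\le Ck^{-v}$ for some $v>1$.
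The long-run covariance $H_t=\vartheta_t\big(\sum_{k\in\mathbb Z}\E\chi_0\chi_k^\top\big)\vartheta_t^\top$ has a bounded inverse.
\end{assumption}

\subsection{Non-parametric estimation: Realized integrated jump beta}

Let $h=m^{-1/2}$ and $k_m=\lfloor\sqrt m\rfloor$.
Let $L$ and $K$ be the smallest powers of two above $(\log m)^2$ and $\exp\sqrt{\log m}$, respectively, and let $I_\ell=[(\ell-1)/K,\ell/K)$.
Fix a smooth even function $\omega:\R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$.

We first locate the jumps. For $k\le i\le m-k$, define
\[
M^{(k)}_i=\frac1k\sum_{j=0}^{k-1}(Y_{i+j}-Y_{i+j-k}),\qquad (M_{1,i},M_{2,i})^\top=M_i^{(k_m)} .
\]
We call $t_i$ a \emph{peak} of height $|M_{1,i}|$ if $i$ is the smallest maximizer of $|M_{1,i'}|$ over $|i'-i|\le k_m$.
Let $N=\hat N$ be the smallest power of two, not below $KL$, such that at most $N$ peaks are higher than $\sqrt{hN}$.
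We set $u=\sqrt{hN}$ and retain the peaks $\hat T_j$ that are higher than $u/(4L)$.

Next, we need crude pilot estimators $\hat\psi_\ell$ of $\psi_t=(\Sigma_t,H_t,\beta_t,\nu_t^2)$ at $t=(\ell-1)/K$.
Let $n=\lceil\exp\{(\log m)^{2/3}\}\rceil$, $i_j=\lceil mt\rceil+5jk_m$, and $\mathcal C^{(k)}=(nh)^{-1}\sum_{j=1}^nM^{(k)}_{i_j}M^{(k)\top}_{i_j}$.
For any $t$, let $\hat\beta_t$ be $M_{2,i}/M_{1,i}$ at the peak closest to $t$ among those higher than $u/2$.
We use $\hat\beta_t$ and
\[
\hat\Sigma_t=\mathcal C^{(2k_m)}-\tfrac12\mathcal C^{(k_m)},\quad
\hat H_t=\tfrac23\mathcal C^{(k_m)}-\tfrac13\mathcal C^{(2k_m)},\quad
\hat\nu^2_t=n\sum_{j=1}^n\big(\hat\beta_{t+j/n^2}-\hat\beta_{t+(j-1)/n^2}\big)^2 .
\]

We then measure the jumps.
For $\psi=(\Sigma,H,\beta,\nu^2)$, let $\Lambda=(\Sigma H^{-1})^{1/2}$ be the square root with positive eigenvalues, let $a=(-\beta,1)^\top$, and define
\begin{gather*}
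W_\psi(z)=\omega(z/L)\exp\big\{-\Lambda\big(\sqrt{z^2+L^{-2}}-L^{-1}\big)\big\},\qquad
S_\psi=\int_\R\big(W_\psi\Sigma W_\psi^\top+W'_\psi HW_\psi'^\top\big)dz,\\
s_\psi^2=a^\top S_\psi a,\qquad \varsigma_\psi=(1,0)S_\psi a,\qquad \lambda_\psi=\nu^2/s_\psi^2 .
\end{gather*}
For $\hat T_j\in I_\ell$, the jump sizes in units of $u$ are estimated by
\[
(\hat x_j,\hat y_j)^\top=u^{-1}\sum_iW_{\hat\psi_\ell}\big((t_i-\hat T_j)/h\big)(Y_i-Y_{i-1}).
\]

Finally, we integrate the ratios $\hat y_j/\hat x_j$.
Let $\varphi(x)=\{1-\omega(Lx)\}x^2/(1+x^2/L)$, a smoothly truncated square.
Given times $\theta_j\in[0,L]$, sizes $x_j$, and $\lambda\ge0$, let the weights $w_j$ attain
\begin{equation}\label{QP}
Q=\min_{\sum_jw_j=L}\Big\{\lambda\int_0^LD(\theta)^2d\theta+\sum_j\frac{w_j^2}{\varphi(x_j)}\Big\},
\qquad D(\theta)=\theta-\sum_{\theta_j<\theta}w_j ,
\end{equation}
and let $g_j=w_j/x_j$, with $w_j=g_j=0$ when $\varphi(x_j)=0$.
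The first term in \eqref{QP} accounts for the movement of $\beta$ between jumps, and the second for the errors in the ratios.
The explicit solution is given in \eqref{explicit}.
We divide $[0,1)$ into the blocks $[t^b,t^b+L/N)$, $t^b=(b-1)L/N$.
On a block $b$ in $I_\ell$, we solve \eqref{QP} with the times $N(\hat T_j-t^b)$, the sizes $\hat x_j$, and $\lambda=\lambda_{\hat\psi_\ell}$, and we denote the minimum by $\hat Q_b$.
Then, we define
\begin{equation}\label{RJB}
RJB=\frac1N\sum_b\sum_{j\in b}\Big(g_j\hat y_j-\frac{\varsigma_{\hat\psi_\ell}}{N}\frac{\partial g_j}{\partial x_j}\Big),
\qquad \hat V=\frac1{N^3}\sum_bs^2_{\hat\psi_\ell}\hat Q_b .
\end{equation}
If any step is undefined, which has probability tending to zero, we set $RJB=0$ and $\hat V=1$.

\begin{remark}
The second term in $RJB$ is the de-biasing term.
The error in $\hat x_j$ enters both the ratio and its weight, and it is correlated with the residual $\hat y_j-\beta\hat x_j$.
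Both errors are of order $N^{-1/2}$, so their product has the same order, $N^{-1}$, as the standard deviation of the estimator.
\end{remark}

\subsection{Asymptotic theory}

Let $S_t$ be the positive definite solution of $S_tH_t^{-1}S_t=4\Sigma_t$, and let $s_t^2=a_t^\top S_ta_t$ with $a_t=(-\beta_t,1)^\top$.
Define $\alpha=2/(2+r)$, $N_m=m^{r/(2r+4)}$, and
\begin{align}
\kappa_r&=2\alpha^{3-4\alpha}\,\Gamma(2\alpha)^2\int_0^\infty\frac{{}_2F_1(\alpha,2\alpha;1;-x)^2}{1+x}\,dx,\label{kappa}\\
\V&=\kappa_r\int_0^1\left(\frac{\nu_t^{2-r}s_t^{2r}}{\Gamma(1-r/2)^2A_t^2}\right)^{\alpha}dt .\label{V}
\end{align}
The following theorem gives the asymptotic distribution of $RJB$.

\begin{thm}\label{thm-1}
Under Assumptions \ref{A1} and \ref{A2}, we have
\[
N_m(RJB-I\beta^d)\to\sqrt{\V}\,\mathcal N\quad\F\text{-stably as }m\to\infty,
\]
where $\mathcal N$ is standard normal and independent of $\F$.
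\end{thm}

\begin{remark}
The two ends of the range of $r$ provide a check on \eqref{kappa}.
At $r=0$, the hypergeometric function is $(1+x)^{-2}$, so $\kappa_0=1/2$.
This is the constant of the trapezoidal rule for a Brownian motion observed exactly at Poisson times.
At $r=2$, it is $(1+x)^{-1/2}$, so $\kappa_2=1$.
In this limit, $\nu$ drops out of the variance and the rate becomes $m^{-1/4}$, as for $RIB$.
\end{remark}

Although $N_m$ and $\V$ depend on $r$ and $A$, inference does not require estimating them.

\begin{proposition}\label{prop-var}
Under Assumptions \ref{A1} and \ref{A2}, we have $N_m^2\hat V\overset p\to\V$.
Thus, if $\int_0^1\nu_t^2dt>0$ a.s., then $\hat V^{-1/2}(RJB-I\beta^d)\overset d\to\mathcal N$.
\end{proposition}

\subsection{Efficiency bound}

We establish the lower bound in the following benchmark model.

\begin{assumption}\label{A3}
In addition to Assumptions \ref{A1} and \ref{A2}, $\mu$, $\mu_\beta$, and $\gamma$ vanish, and $X_0$, $\beta_0$, $\sigma$, $\sigma_\beta$, and $\vartheta$ are deterministic, with $\sigma_t\sigma_{\beta,t}^\top=0$ and $\nu_t>0$.
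The $\chi_i$ are i.i.d.\ Gaussian, and $F(dx)=\frac r2|x|^{-1-r}dx$.
\end{assumption}

\begin{thm}\label{thm-2}
Under Assumption \ref{A3}, for every sequence of estimators $\hat I_m=\hat I_m(Y_0,\dots,Y_m)$ and every $y>0$, we have
\[
\limsup_{m\to\infty}\PP\big(N_m|\hat I_m-I\beta^d|<y\big)\le\PP\big(\sqrt\V\,|\mathcal N|<y\big).
\]
In particular, $\liminf_{m\to\infty}N_m^2\,\E(\hat I_m-I\beta^d)^2\ge\E\V$.
\end{thm}

By Theorem \ref{thm-1}, $RJB$ attains the first bound for every $y$.
The bound holds under each single law in Assumption \ref{A3}, so $\hat I_m$ may depend on $r$, $A$, $\Sigma$, $H$, and $\nu$.
Thus, there are no points of superefficiency in this model, and not knowing these quantities costs nothing asymptotically.

\section{Conclusion}\label{sec-4}

This paper identifies the efficiency bound for the integrated jump beta under microstructure noise and constructs a feasible estimator that attains it.
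With $RJB$, the jump beta can be measured by the same daily integral as the continuous beta, together with a standard error.

We claim efficiency only under Assumption \ref{A3}.
Non-Gaussian noise, or correlation between $\beta$ and the prices, may carry additional information.
Stochastic jump intensities are not covered.
The tuning sequences were chosen to simplify the proofs, and we have not examined finite sample performance.
It would be interesting to develop practical tuning rules and to test whether integrated jump betas share the ARMA structure found for continuous betas.

\appendix
\section{Appendix}

Constants may depend on the order of a moment or derivative, and ``w.h.p.''\ means with probability tending to one.
Note that $L^CK^{-c}\to0$ and $K^Cm^{-c}\to0$.
We may take $r'>\max(r,1)$.
We use the following published results.
\begin{enumerate}
\item[(F1)] For a centered sequence with polynomially decaying $\rho$-mixing coefficients and $p\ge2$, $\|\sum_{i\le d}\xi_i\|_p\le C\sqrt d\max_i\|\xi_i\|_p$ \citep[Theorem 1.1]{S95}.
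\item[(F2)] If $Z$ is a compensated Poisson integral with intensity at most $C\,dt\,F(dx)$ and integrand bounded by $C|x|\one_{\{|x|\le\tau\}}$, then for $p\ge2$,
$\E\sup_{t\le\delta}|Z_t|^p\le C\{(\delta\int_{|x|\le\tau}x^2dF)^{p/2}+\delta\int_{|x|\le\tau}|x|^pdF\}$ \citep[Lemma 2.1.5]{JP12}.
\item[(F3)] Let $Z^m$ be stochastic integrals with respect to a fixed multivariate Brownian motion $B$.
If $\langle Z^m\rangle_t\overset p\to\int_0^tV_{t'}dt'$ and $\langle Z^m,B\rangle_t\overset p\to0$ for every $t$, then $Z_1^m\to(\int_0^1V_tdt)^{1/2}\mathcal N$ stably \citep[Theorem IX.7.3]{JS03}.
\end{enumerate}

\subsection{Proof of Proposition \ref{prop-LS}}

Given the jump sizes, the jump times are i.i.d.\ uniform.
Thus, it suffices to show that the normalized squared sizes $p_j$ satisfy $\E\sum_jp_j^2=1-r/2$, which is a known Poisson--Dirichlet identity \citep{PY97}.
Indeed, $\sum(\Delta J)^2$ has Laplace exponent $\phi(z)=cz^{r/2}$, and the Mecke formula gives
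$\E\sum_jp_j^2=-\int_0^\infty z\phi''(z)e^{-\phi(z)}dz=1-r/2$. \done

\subsection{Proof of Theorem \ref{thm-1}}

It suffices to argue on the event $\{\sup_t|\beta_t|\le C\}$, so we clip $\beta$ at $\pm C$ wherever it appears as a coefficient.
Then $\psi_t$, and all nearby parameters with $\nu^2\ge0$, lie in a compact convex set $\Psi$ with non-empty interior on which $\Sigma$ and $H$ are positive definite.
We write $\psi_\ell=\psi_{(\ell-1)/K}$, and $S_\ell,s_\ell,\varsigma_\ell,\lambda_\ell,a_\ell,W_\ell$ for the quantities computed from it.

If $SH^{-1}S=4\Sigma$, then $\Lambda=SH^{-1}/2$, and therefore
\begin{equation}\label{lyap}
\Lambda H\Lambda^\top=\Sigma,\quad \Lambda S+S\Lambda^\top=4\Sigma,\quad
\Lambda^\top\Sigma^{-1}\Lambda=H^{-1},\quad \Lambda^\top S^{-1}+S^{-1}\Lambda=H^{-1}.
\end{equation}
Since $W_\psi$ and $W'_\psi$ converge in $L^2$ to $e^{-\Lambda|z|}$ and its derivative, \eqref{lyap} gives, uniformly on $\Psi$,
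\begin{equation}\label{Slimit}
S_\psi\to S,\qquad \frac14\int_\R\big(W_\psi'^\top\Sigma^{-1}W'_\psi+W_\psi^\top H^{-1}W_\psi\big)dz\to S^{-1}.
\end{equation}

In what follows, $N$ is a \emph{deterministic} sequence of powers of two with $N\asymp N_m$, and $RJB(N)$ is \eqref{RJB} computed with it. Then
\[
u^2=hN,\qquad \varrho:=u^{-r}/N=(N_m/N)^{1/\alpha}\asymp1 .
\]
For a jump of $J$ at time $T_j$ in block $b$, let $x_j=\Delta J_{T_j}/u$ and $\theta_j=N(T_j-t^b)$.
We call the jump \emph{relevant} if $|x_j|\ge1/(3L)$.
We call a block \emph{regular} if it has at most $L^4$ relevant jumps and at least one jump with $|x_j|\ge1$.
By Poisson tail bounds, a block is irregular with probability at most $Ce^{-cL}$, so w.h.p.\ all blocks are regular.

\subsubsection{Properties of the weights}

For a finite measure $\pi\ne0$ on $(0,L)$, let $U=U_\pi$ be the solution of
\begin{equation}\label{landscape}
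-U''+U\pi=1,\qquad U'(0)=U'(L)=0 .
\end{equation}

\begin{lemma}\label{lem-w}
(a) Suppose that \eqref{QP} has at most $L^4$ points, $\max_j|x_j|\ge1/2$, and $0\le\lambda\le C$.
Then $w_j$, $g_j$, $Q$, and their derivatives of any fixed order in $(x,\lambda)$ are bounded by $L^C$.
They are $L^C$-Lipschitz in the $\theta_j$'s and the $\log|x_j|$'s.

(b) If $\lambda>0$ and $\pi=\lambda\sum_j\varphi(x_j)\delta_{\theta_j}$, then $Q=\lambda\int_0^LU_\pi$.
This also holds with $x^2$ in place of $\varphi(x)$.
\end{lemma}

\pf{Lemma \ref{lem-w}}
Consider (a).
Let $G_{jj'}=\theta_j\wedge\theta_{j'}$, $\mathsf d_j=L\theta_j-\theta_j^2/2$, and $\Phi=\mathrm{diag}(\varphi(x_j))$.
Under the constraint, $\int D^2=w^\top Gw-2\mathsf d^\top w+L^3/3$. Hence
\begin{equation}\label{explicit}
w=\mathsf B\Big(\lambda\mathsf d+\frac{L-\lambda\one^\top\mathsf B\mathsf d}{\one^\top\mathsf B\one}\one\Big),\qquad
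\mathsf B=\Phi(I+\lambda G\Phi)^{-1}.
\end{equation}
We have $\mathsf B=\Phi^{1/2}(I+\lambda\Phi^{1/2}G\Phi^{1/2})^{-1}\Phi^{1/2}$ with $G\ge0$ and $\varphi\le L$.
Thus, $\mathsf B$ and $(I+\lambda G\Phi)^{-1}=I-\lambda G\mathsf B$ are bounded by $L^C$, and $\one^\top\mathsf B\one\ge L^{-C}$.
It follows that $w_j/\varphi(x_j)$ and $Q$ are rational functions of $(\lambda,\Phi,G,\mathsf d)$ with derivatives bounded by $L^C$.
The claim follows because $\varphi(x)$ and $\varphi(x)/x$ are bounded by $L^C$, and their derivatives by $L^C/(1+|x|)$.

Consider (b).
The weights $w_j=\lambda\varphi(x_j)U(\theta_j)$ sum to $L$ and give $D=-U'$.
For a perturbation $\dot w$ with $\sum\dot w_j=0$, the first variation of \eqref{QP} is
$2\lambda\sum_j\dot w_j\{U(L)-U(\theta_j)\}+2\lambda\sum_j\dot w_jU(\theta_j)=0$.
Thus, these weights are optimal, and $Q=\lambda(\int U'^2+\int U^2d\pi)=\lambda\int U$. \done

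Let $\pi^\infty$ be the stable random measure on $\R$ with $\E e^{-z\pi^\infty(0,1]}=\exp(-c_0z^{r/2})$.
We call its atoms of mass at least one \emph{anchors}.
Let $\pi^{\infty,\varepsilon}$ consist of its atoms with mass in $[\varepsilon,1/\varepsilon]$.

\begin{lemma}\label{lem-kappa}
Let $\pi_L$ be random measures on $(0,L)$ that give mass at least $c$ to each anchor in $(0,L)$.
Suppose that, for each $\varepsilon>0$, w.h.p.\ $(1-\varepsilon)\pi^{\infty,\varepsilon}\le\pi_L\le(1+\varepsilon)\pi^\infty$ on $(0,L)$.
Let $U=U_{\pi_L}$ if $(0,L)$ contains an anchor, and $U=0$ otherwise.
Then $0\le U\le\bar U$, where $\bar U$ is a stationary process that depends only on the positions of the anchors and has moments of all orders. Moreover,
\[
L^{-1}\,\E\int_0^LU\to\kappa_r\,c_0^{-2\alpha}.
\]
\end{lemma}

\pf{Lemma \ref{lem-kappa}}
Let $\phi''=\phi\pi$ with $\phi(0)=1$ and $\phi'(0)=0$. Define
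\begin{gather*}
p_-(t)=\frac{\phi'(t+)}{\phi(t)}=\min_{f(t)=1}\Big\{\int_0^tf'^2+\int_{(0,t]}f^2d\pi\Big\},\qquad
q_-(t)=\int_0^t\exp\Big(-\int_{t'}^tp_-\Big)dt',
\end{gather*}
and let $p_+$ and $q_+$ be their mirror images, defined from the right end.
The Green function of \eqref{landscape} gives, off the atoms,
\begin{equation}\label{green}
U=(q_-+q_+)/(p_-+p_+).
\end{equation}
By the variational formula, $p_\pm$ increase with $\pi$ and with the interval, and they grow by at most the factor $1+\varepsilon$ when $\pi$ does.

An anchor in $(0,L)$ at distance $d$ to the left of $t$ gives $p_-(t)\ge1/(d+1/c)$.
Let $d_1^\pm,d_2^\pm,\dots$ be the successive spacings of the anchors on each side, starting from $t$; they are i.i.d.\ exponential.
Then
\[
q_\pm(t)\le\bar q_\pm:=\sum_{k\ge1}d_k^\pm\prod_{i<k}(1+cd_i^\pm)^{-1},
\]
and we may take $\bar U=(\bar q_-+\bar q_+)(1/c+d_1^-+d_1^+)$.

Let $p_\pm^\infty$ be the increasing limits of $p_\pm$ for $\pi=\pi^\infty$ as the interval grows to $\R$.
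They are finite, since $p_-(t)\le1+\pi^\infty(t-1,t]$.
We obtain the same limits if, in addition, $(1-\varepsilon)\pi^{\infty,\varepsilon}\uparrow\pi^\infty$, because on bounded intervals $\phi$ and $\phi'$ are continuous in $\pi$ for the total variation norm.
Define $q_\pm^\infty$ and $U^\infty$ from $p^\infty_\pm$.
The two-sided bound on $\pi_L$ and dominated convergence give $\E|U(t)-U^\infty(t)|\to0$ uniformly on $[\sqrt L,L-\sqrt L]$.
It remains to compute $\E U^\infty(0)$.
Rescaling time by $c_0^{-\alpha}$ reduces this to the case $c_0=1$.

The pair $(p,q)=(p_-^\infty,q_-^\infty)$ is stationary, is adapted to $\pi^\infty$, and solves
\[
dp=-p^2dt+d\pi^\infty,\qquad dq=(1-pq)\,dt .
\]
The functions $f(z)=\E e^{-zp}$ and $k(z)=\E[qe^{-zp}]$ are bounded.
It\^o's formula and stationarity give, for $z>0$,
\begin{equation}\label{odes}
zf''=z^{r/2}f,\qquad -(zk')'+z^{r/2}k=f .
\end{equation}
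The left and right pairs at $t=0$ are i.i.d., so \eqref{green} yields $\E U^\infty(0)=2\int_0^\infty kf\,dz$.

Let $y=2\alpha z^{1/(2\alpha)}$, so that $dz=z^{-r/2}y\,dy/(2\alpha)$.
The bounded solution of the first equation in \eqref{odes} with $f(0)=1$ is $f=2(y/2)^\alpha K_\alpha(y)/\Gamma(\alpha)$, where $K_\alpha$ is the modified Bessel function.
The second equation becomes
\[
(1-\partial_y^2-y^{-1}\partial_y)k=\tilde f,\qquad
\tilde f:=z^{-r/2}f=\frac{(2\alpha)^{2-2\alpha}2^{1-\alpha}}{\Gamma(\alpha)}\,y^{3\alpha-2}K_\alpha(y).
\]
As a radial function on $\R^2$, $\tilde f$ is in $L^1\cap L^2$ because $\alpha>1/2$.
Thus, $(1-\Delta)^{-1}\tilde f$ is a bounded solution.
It equals $k$, since no non-zero combination of the homogeneous solutions $I_0$ and $K_0$ is bounded.
By \citet[6.576.3]{GR07},
\[
\int_0^\infty y^{3\alpha-1}K_\alpha(y)J_0(\xi y)\,dy=2^{3\alpha-2}\Gamma(\alpha)\Gamma(2\alpha)\,{}_2F_1(\alpha,2\alpha;1;-\xi^2),
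\]
so the Hankel transform of $\tilde f$ is $\hat f(\xi)=2\alpha^{2-2\alpha}\Gamma(2\alpha)\,{}_2F_1(\alpha,2\alpha;1;-\xi^2)$.
By Plancherel's theorem,
\[
\E U^\infty(0)=\frac1\alpha\int_0^\infty k\tilde f\,y\,dy=\frac1\alpha\int_0^\infty\frac{\hat f(\xi)^2}{1+\xi^2}\,\xi\,d\xi=\kappa_r .
\]
\done

On a regular block $b$ in $I_\ell$, let $Q_b$ and $D_b$ be given by \eqref{QP} with the true relevant jumps and $\lambda=\lambda_\ell$.
Let $Q_b^-\le Q_b$ be the minimum with $x_j^2$ in place of $\varphi(x_j)$.
On irregular blocks, we set all three to zero.
Let $\D_t=D_b(N(t-t^b))$ on block $b$, and let $\V_t$ be \eqref{V} with the integral over $[0,t]$.

\begin{lemma}\label{lem-lln}
For each $t\in[0,1]$, we have the following.

(a) $N^{-1}\sum_{b\le Nt/L}s_\ell^2Q_b=(N/N_m)^2\V_t+o_p(1)$, and the same holds for $Q_b^-$.

(b) $\int_0^t\D_{t'}P_{t'}\,dt'\overset p\to0$ for $P=\mu_\beta$ and $P=\sigma_\beta$.
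\end{lemma}

\pf{Lemma \ref{lem-lln}}
Given $\F_{(\ell-1)/K}$, the variables attached to the blocks of $I_\ell$ are independent and bounded by $L^C$.
Thus, in both parts, it suffices to compute their conditional means.

Consider (a).
Represent the jumps of a block by a unit-rate Poisson process $(\theta_j,E_j)$ on $\R\times(0,\infty)$ through $u|x_j|=\bar F^{\leftarrow}(NE_j/A_{T_j})$, where $\bar F^\leftarrow$ is the generalized inverse of $z\mapsto F(|x|>z)$.
With probability at least $1-1/L$, all $E_j$ in the block exceed $L^{-2}$, and then $|x_j|=(1+o(1))(A_{t^b}\varrho/E_j)^{1/r}$ uniformly in $j$.
Along any sequence for which $A_{t^b}\varrho$ and $\lambda$ have positive limits, Lemma \ref{lem-kappa} therefore applies with $c_0=\lim\Gamma(1-r/2)A_{t^b}\varrho\lambda^{r/2}$.
By Lemma \ref{lem-w}(b),
\[
L^{-1}\E Q_b=\kappa_r\lambda^{1-r\alpha}\{\Gamma(1-r/2)A_{t^b}\varrho\}^{-2\alpha}+o(1),
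\]
uniformly in $b$ and in $\lambda\in[c,C]$, and likewise for $Q_b^-$.
Since both minima increase with $\lambda$ and $r\alpha<1$, this extends to $\lambda\in[0,C]$.
Now $\varrho^{-2\alpha}=(N/N_m)^2$ and $s^2\lambda^{1-r\alpha}=(\nu^{2-r}s^{2r})^\alpha$, so (a) follows from \eqref{Slimit} and \eqref{modulus}.

Consider (b).
If $A$ is constant on a block, the reflection $\theta\mapsto L-\theta$ shows that $\int_0^LD_b$ has mean zero.
Freezing $A$ on the block changes the law of its relevant jumps by at most $m^{-c}$ in total variation.
Thus, $\E|\int_{I_\ell\cap[0,t]}\D|\le m^{-c}$.
Freezing $P$ on each $I_\ell$ costs $O_p(L^CK^{-c})$. \done

\subsubsection{Properties of the estimated jumps}

Let $\tau=um^{-\eta}$ and $\delta=\eta/10$.
Since $hu^{-r'}=u^{2-r'}/N$ and $u^{-r}\asymp N$, we can fix $\eta>0$ so small that
\begin{equation}\label{scales}
\sqrt h\le\tau,\qquad h\tau^{-r'}\le m^{-c}/N,\qquad h\tau^{-r-r'}\le m^{-c},\qquad hN^2\le m^{-c}.
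\end{equation}
We call a jump of $J$ or $J'$ \emph{big} if its size exceeds $\tau$.
Let $\tilde X$ be $X$ with the big jumps removed, and let $\G_t$ be $\F_t$ enlarged by all big jumps in $[0,1]$.
In $(\G_t)$, $\tilde X$ is the sum of $\int\sigma dB$, a martingale of small jumps, and a drift bounded by $C\tau^{1-r'}$.

Let $\Omega_0\in\G_0$ be the event that all blocks are regular and that each big jump of $J$ is more than $4Lh$ away from all other big jumps and all block endpoints.
The expected number of violations of the latter condition is at most $CLh\tau^{-r}(\tau^{-r'}+N)\to0$.
Let $\Omega_1$ be the event that $\tilde X$ oscillates by at most $m^\delta\tau$ on every interval of length $4Lh$, and that every sum of $d$ consecutive $\epsilon_i$'s is bounded by $m^\delta\sqrt d$, for all $d$.
By (F1), (F2), the Burkholder--Davis--Gundy inequality, \eqref{scales}, and a union bound with high moments, $\PP(\Omega_1)\to1$.
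Define
\[
e(t,\psi)=h^{-1/2}\sum_iW_\psi\big((t_i-t)/h\big)\big(\tilde X_{t_i}-\tilde X_{t_{i-1}}+\epsilon_i-\epsilon_{i-1}\big),
\]
and set $e_j=e(T_j,\psi)$ and $(x_j^*,y_j^*)^\top=x_j(1,\beta_{T_j})^\top+N^{-1/2}e_j$.

\begin{lemma}\label{lem-det}
On $\Omega_0\cap\Omega_1$, for large $m$, we have the following.

(a) Each jump of $J$ with $|x_j|\ge1/(8L)$ has exactly one peak $\hat T_j$ with $|\hat T_j-T_j|\le m^{3\delta}h/N$.
Its height is $u|x_j|+o(u/L)$, and every retained peak is of this form.

(b) If all $\hat\psi_\ell\in\Psi$, then $RJB(N)$ changes by at most $m^{-c}/N$ when it is computed from $(T_j,x_j^*,y_j^*)$ for the relevant jumps.
Moreover, $|x_j^*-x_j|\le m^{-c}$.
\end{lemma}

\pf{Lemma \ref{lem-det}}
Consider (a).
The contribution $\tilde M_i$ of $\tilde X$ and the noise to $M_{1,i}$ satisfies
\[
|\tilde M_i|\le Cm^\delta\tau=o(u/L),\qquad |\tilde M_{i+d}-\tilde M_i|\le Cm^\delta(d\tau+\sqrt d)/k_m .
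\]
A big jump in $(t_{i_0-1},t_{i_0}]$ adds $ux_j(1-|i-i_0|/k_m)_+$, and these tents are well separated.
Thus, a retained peak lies in a tent with $|x_j|\ge1/(8L)$.
In such a tent, $|M_{1,i}|\ge|M_{1,i_0}|$ and $d=|i-i_0|$ imply $u|x_j|d\le Cm^\delta(d\tau+\sqrt d)$.
Hence $d\le CL^2m^{2\delta}/u^2=o(k_m)$.
The smallest maximizer in the tent is therefore its only peak, and (a) follows from $mu^2=N/h$.

Consider (b).
Summation by parts, once for $\tilde X$ and twice for the noise, gives
$|e|+h|\partial_te|\le L^Cm^{\delta-\eta}\sqrt N$ near each $T_j$, uniformly on $\Psi$.
Also, $|W_\psi(z)-I|\le CLz^2$.
By (a), we obtain
\[
|x_j^*-x_j|+|y_j^*-\beta_{T_j}x_j|\le m^{-c},\qquad
|(\hat x_j,\hat y_j)-(x_j^*,y_j^*)|\le m^{-c}|x_j|/N .
\]
A retained jump that is not relevant has $|\hat x_j|<1/(2L)$, so it plays no role in \eqref{RJB}.
For a relevant jump, $\log|\hat x_j|$, the ratio $\hat y_j/\hat x_j$, and the rescaled time all change by at most $m^{-c}/N$, provided that $\eta$ is small.
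Since $g_j\hat y_j=w_j\hat y_j/\hat x_j$, the claim follows from Lemma \ref{lem-w}(a). \done

\begin{lemma}\label{lem-pilot}
W.h.p., we have $N_m/C\le\hat N\le CN_m$ and $\max_\ell|\hat\psi_\ell-\psi_\ell|\le K^{-2}$.
\end{lemma}

\pf{Lemma \ref{lem-pilot}}
By Lemma \ref{lem-det}(a), the number of peaks higher than $u$ lies between the numbers of jumps with $|x_j|>2$ and with $|x_j|>1/2$.
These are Poisson variables with means asymptotic to $2^{\mp r}N\varrho\int_0^1A_tdt$.
Thus, w.h.p., the condition defining $\hat N$ fails when $N/N_m$ is a small constant and holds when it is a large one.
The condition is monotone in $N$, which proves the first claim.
In particular, $\hat N$ is w.h.p.\ one of finitely many deterministic sequences.

Every regular block contains a peak higher than $u/2$.
At such peaks, $M_{2,i}/M_{1,i}=\beta_{T_j}+O(m^{\delta-\eta})$.
By the H\"older continuity of $\beta$, $\sup_t|\hat\beta_t-\beta_t|\le m^{-c}$ w.h.p.
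Thus, $\hat\nu_t^2$ is within $Cn^2m^{-c}$ of the same statistic computed from $\beta$, whose $L^1$ error is at most $Cn^{-c}$.

W.h.p., no big jump falls in the windows used for $\mathcal C^{(k)}$, because $Knh\tau^{-r'}\to0$.
By (F2), the small jumps and the drift contribute at most $m^{-c}$ to $h^{-1/2}M_i^{(k)}$ in $L^2$.
The Brownian part and the noise give $\mathcal C^{(k_m)}=\frac23\Sigma_t+2H_t$ and $\mathcal C^{(2k_m)}=\frac43\Sigma_t+H_t$ up to an $L^1$ error $Cn^{-c}$, by \eqref{modulus}, martingale orthogonality, and mixing between the windows.
Since $K^3n^{-c}\to0$, Markov's inequality and a union bound finish the proof. \done

\subsubsection{A key decomposition}

All expectations below are taken on $\Omega_0$, and sums over $j$ run over relevant jumps.
Write $e_j=e_j^c+e_j^n+e_j^s+e_j^d$ for the Brownian, noise, small jump, and drift parts, and let $e_j^o=e_j^c+e_j^n$.
By (F1), (F2), and \eqref{scales}, for $p\ge2$,
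\begin{equation}\label{moments}
\E[|e_j^o|^p\mid\G_0]\le L^C,\qquad \E[|e_j^s|^p\mid\G_0]\le m^{-c}N^{p/2-1},\qquad |e_j^d|\le m^{-c}N^{-1/2}.
\end{equation}
The same bounds hold for all derivatives in $\psi$.
By the Sobolev embedding on $\Psi$, they also hold with $\sup_{\psi\in\Psi}$ inside the expectation.

Let $o_\ell$ be the oscillation of $(\sigma,\sigma_\beta,\vartheta,\beta)$ on $I_\ell$, so that $\E o_\ell\le CK^{-c}$.
For $\psi=\psi_\ell$ and $T_j\in I_\ell$, up to errors of order $L^C(o_\ell+m^{-c})$, we have
\begin{equation}\label{cov}
\langle e_j^c\rangle=\int W_\ell\Sigma_\ell W_\ell^\top dz,\qquad
\mathrm{Var}(e_j^n\mid\F)=\int W_\ell'H_\ell W_\ell'^\top dz .
\end{equation}
The second identity follows by summation by parts and $\sum_{k\ge1}k^{-v}\min(1,kh)\le m^{-c}$.
The windows of different relevant jumps lie inside their blocks and are at least $\sqrt m$ observations apart.
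Hence the mixing coefficient between them is $O(m^{-1/2})$.

\begin{lemma}\label{lem-key}
Let $\tilde a_j=a_{T_j-2Lh}$, and evaluate $g_j$ and $e_j^o$ at the true jumps and at $\psi_\ell$. Then
\[
N\{RJB(N)-I\beta^d\}=Z_N+o_p(1),\qquad
Z_N=\int_0^1\D_t\sigma_{\beta,t}\,dB_t+N^{-1/2}\sum_jg_j\tilde a_j^\top e_j^o .
\]
\end{lemma}

\pf{Lemma \ref{lem-key}}
On block $b$, let $\bar\beta(\theta)=\sqrt N(\beta_{t^b+\theta/N}-\beta_{t^b})$ and $\xi_j=a_{T_j}^\top e_j$, so that $y_j^*=\beta_{T_j}x_j^*+N^{-1/2}\xi_j$.
Write $\partial_j=\partial/\partial x_j$.
By Lemma \ref{lem-det}(b) and $\sum_jw_j=L$, the left-hand side is $N^{-1/2}\sum_b\mathcal E_b(\hat\psi_\ell)+o_p(1)$, where
\[
\mathcal E_b(\psi)=\sum_jw_j(x^*)\bar\beta(\theta_j)-\int_0^L\bar\beta+\sum_jg_j(x^*)\xi_j-N^{-1/2}\varsigma_\psi\sum_j\partial_jg_j(x^*).
\]
A Taylor expansion at $x$ gives $\mathcal E_b=\zeta_b+N^{-1/2}\zeta_b'+\zeta_b''$, where
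\[
\zeta_b=\int_0^LD\,d\bar\beta+\sum_jg_j\xi_j,\qquad
\zeta_b'=\sum_{j,j'}\big\{\partial_{j'}w_j\,\bar\beta(\theta_j)+\partial_{j'}g_j\,\xi_j\big\}e_{j',1}-\varsigma_\psi\sum_j\partial_jg_j .
\]
Here $e_{j,1}$ is the first coordinate of $e_j$.
On $\Omega_1$, Lemma \ref{lem-w}(a) gives
$|\zeta_b''|\le L^CN^{-1}(1+\max_j|e_j|+\sup|\bar\beta|)^3$.
By \eqref{moments} with $p=3$, we have $N^{-1/2}\sum_b\sup_\Psi|\zeta_b''|=o_p(1)$.

We next remove the pilot estimators.
In $\zeta_b$, replace $\xi_j$ by $\tilde a_j^\top(e_j^o+e_j^s)$.
In $\zeta_b'$, replace $e_j$ by $e_j^o$.
By \eqref{moments} and the Cauchy--Schwarz inequality, the total cost is $O_p(L^C\sqrt{Nh}+m^{-c})$, uniformly on $\Psi$.
For deterministic $\psi$, the weights are $\G_0$-measurable.
Thus, $N^{-1/2}\sum_{b\subset I_\ell}\zeta_b(\psi)$ is the sum of a drift term bounded by $L^C$, a $(\G_t)$-martingale, and a weakly dependent noise term.
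This sum and all its $\psi$-derivatives have $L^2$ norm at most $L^C$.
By the Sobolev embedding, its Lipschitz constant on $\Psi$ has mean at most $L^C$.
The same holds for $N^{-1}\sum_{b\subset I_\ell}\zeta'_b(\psi)$ directly from \eqref{moments}.
By Lemma \ref{lem-pilot}, replacing every $\hat\psi_\ell$ by $\psi_\ell$ costs $O_p(K\cdot L^CK^{-2})=o_p(1)$.

The weights on $I_\ell$ are now $\G_{(\ell-1)/K}$-measurable.
The $e_j^s$'s contribute a martingale with variance at most $m^{-c}$, and the drift of $\beta$ is negligible by Lemma \ref{lem-lln}(b).
Thus, $N^{-1/2}\sum_b\zeta_b=Z_N+o_p(1)$.

It remains to show that $N^{-1}\sum_b\zeta_b'=o_p(1)$.
At a cost $O_p(L^CK^{-c})$, we may take $\xi_j=a_\ell^\top e_j^o$.
We have $\E\zeta_b'^2\le L^C$.
By mixing, we may replace $\zeta_b'$ by $\E[\zeta_b'\mid\F]$, which is $\G_{t^{b+1}}$-measurable.
By martingale orthogonality, we may then replace it by $\E[\zeta_b'\mid\G_{t^b}]$.
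Given $\G_{t^b}$, the mean of $\bar\beta(\theta_j)e^o_{j',1}$ is $O(L^C(\sqrt{Nh}+N^{-1/2}))$.
For $j\ne j'$, the mean of $\xi_je^o_{j',1}$ is $O(L^Cm^{-1/2})$.
By \eqref{cov}, the mean of $\xi_je^o_{j,1}$ is $\varsigma_\ell$ up to $L^C(\E[o_\ell\mid\G_{t^b}]+m^{-c})$, and this cancels the de-biasing term. \done

\pf{Theorem \ref{thm-1}}
We first consider a deterministic $N$.
Given $\F$, the characteristic function of $N^{-1/2}\sum_jg_j\tilde a_j^\top e_j^n$ factorizes over $j$ up to an error $O(L^CNm^{-1/2})=o(1)$.
The sum of the third absolute moments is $O(L^CN^{-1/2})$.
By \eqref{cov}, the $\F$-stable limit of $(N_m/N)Z_N$ is therefore unchanged if we replace $e_j^n$ by
\[
h^{-1/2}\int W'_\ell\big((t-T_j)/h\big)H_\ell^{1/2}dB'_t,
\]
where $B'$ is a new independent Brownian motion.
After this replacement, $\one_{\Omega_0}Z_N$ is a stochastic integral with respect to $(B,B')$ in the filtration enlarged by the whole paths of $J$ and $J'$.
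Each filter has a window of length $O(Lh)$.
Thus, the covariations of the second term of $Z_N$ with the first term and with $(B,B')$ are $O(L^C\sqrt{Nh})=o(1)$.
The covariation of the first term with $B$ vanishes by Lemma \ref{lem-lln}(b).
The quadratic variation at time $t$ is
\[
N^{-1}\sum_{b\le Nt/L}s_\ell^2\Big\{\lambda_\ell\int_0^LD_b^2+\sum_{j\in b}\frac{w_j^2}{x_j^2}\Big\}+o_p(1),
\]
and the expression in braces lies between $Q_b^-$ and $Q_b$.
By Lemma \ref{lem-lln}(a) and (F3), $(N_m/N)Z_N\to\sqrt\V\mathcal N$ stably.

By Lemma \ref{lem-pilot}, it now suffices to show that $N_m(Z_N/N-Z_{N'}/N')\overset p\to0$ for two deterministic sequences $N<N'$.
With $\bar w_j=w_j/N$, we have
\[
\frac{Z_N}N=\int_0^1\Big(t-\sum_{T_j<t}\bar w_j\Big)\sigma_{\beta,t}\,dB_t+\sqrt h\sum_j\bar w_j\frac{\tilde a_j^\top e_j^o}{\Delta J_{T_j}},
\]
which depends on $N$ only through $\bar w$. Define
\[
\mathcal Q(\bar w)=\sum_\ell\Big\{\nu_\ell^2\int_{I_\ell}\Big(t-\sum_{T_j<t}\bar w_j\Big)^2dt+hs_\ell^2\sum_{T_j\in I_\ell}\frac{\bar w_j^2}{(\Delta J_{T_j})^2}\Big\}.
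\]
We have just shown that $N_m^2\mathcal Q(\bar w)$ and $N_m^2\mathcal Q(\bar w')$ both converge to $\V$.
The blocks are nested, so $(\bar w+\bar w')/2$ has mass $L/N$ on each $N$-block, and it is supported on the $N$-relevant jumps.
Hence $\mathcal Q((\bar w+\bar w')/2)\ge N^{-3}\sum_bs_\ell^2Q_b^-$, and Lemma \ref{lem-lln}(a) gives
\[
N_m^2\big\{2\mathcal Q(\bar w)+2\mathcal Q(\bar w')-4\mathcal Q((\bar w+\bar w')/2)\big\}\overset p\to0 .
\]
By the parallelogram law, the left-hand side is, up to $o_p(1)$, the quadratic variation of the Brownian part of $N_m(Z_N/N-Z_{N'}/N')$ plus the $\F$-conditional variance of its noise part.
Thus, this difference vanishes in probability. \done

\subsection{Proof of Proposition \ref{prop-var}}

For each deterministic $N\asymp N_m$, Lemmas \ref{lem-w}(a), \ref{lem-det}, and \ref{lem-pilot} give
$\max_b|s^2_{\hat\psi_\ell}\hat Q_b-s_\ell^2Q_b|\le L^CK^{-2}$ w.h.p.
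Thus, $N_m^2\hat V\overset p\to\V$ by Lemma \ref{lem-lln}(a), and this extends to $\hat N$ by Lemma \ref{lem-pilot}.
The second claim follows from the stable convergence in Theorem \ref{thm-1}. \done

\subsection{Proof of Theorem \ref{thm-2}}

We construct a shift of the latent Gaussian variables that changes $I\beta^d$ but leaves the data unchanged.
Fix a deterministic $N\asymp N_m$.
We do not clip $\beta$ here.
Since $\sup_t|\beta_t|$ is finite, estimates that are uniform on compact sets of $\psi$ still give $o_p(1)$ terms.

\emph{The latent variables.}
Multiplying the points of a power-law Poisson process by i.i.d.\ factors only rescales its intensity.
Thus, we may write the jumps of $J$ as $\Delta_j=\varepsilon_jux_je^{G_j/L}$.
Here the $\varepsilon_j$ are i.i.d.\ signs, the $G_j$ are i.i.d.\ standard normal, and $(T_j,ux_j)$ is an independent Poisson process on $[0,1]\times(0,\infty)$ with tail intensity $A_te^{-r^2/(2L^2)}z^{-r}$.
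Let $\mathcal S$ be generated by all $(T_j,x_j)$ and all $\beta_{\ell/K}$.
Given $\mathcal S$, the bridges of $\beta$ on the $I_\ell$'s and the $G_j$'s form a Gaussian element $\Xi_1$.
It is independent of the signs and of the Gaussian vector $\Xi_2=(\int_0^{t_i}\sigma dB+\epsilon_i)_{i\le m}$.
We write $\|\cdot\|$ for their Cameron--Martin norms.

\emph{The shift of $\beta$.}
On a block in $I_\ell$, let $\pi=\lambda_\ell\sum_jx_j^2\delta_{\theta_j}$, where the sum is over all jumps.
As in the proof of Lemma \ref{lem-lln}, Lemma \ref{lem-kappa} applies to $\pi$; let $U$ be as in that lemma.
Since $\int Ud\pi=L$ and $|U'|\le L$ on a block with an anchor, we have $U\le CL^2$.
Let $f=\varpi U$, where $\varpi(\theta)=\min(1,\theta,L-\theta)$.
Testing \eqref{landscape} against $\varpi^2U$ gives, on such a block,
\[
\int f'^2+\int f^2d\pi=\int\varpi^2U+\int\varpi'^2U^2\le\int f+\int\varpi'^2\bar U^2 .
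\]
The last integral and $\int(U-f)$ have bounded means, and there are only $N/L$ blocks.
Therefore, the argument of Lemma \ref{lem-lln}(a) yields
\begin{align}
\V^*:=N^{-1}\sum_b\nu_\ell^2\int f&=(N/N_m)^2\V+o_p(1),\nonumber\\
N^{-1}\sum_b\nu_\ell^2\Big(\int f'^2+\int f^2d\pi\Big)&\le\V^*+o_p(1).\label{energy}
\end{align}
We work on the $\mathcal S$-measurable event $\{\V^*>0\}$, which holds w.h.p.
Let $z=2yN/(N_m\V^*)=O_p(1)$, and define $d(t)=z\nu_\ell^2f(N(t-t^b))/N$ on block $b$.
This function is $\mathcal S$-measurable, vanishes at each $\ell/K$, and satisfies
\[
\int_0^1d(t)\,dt=2y/N_m,\qquad \sup_t|d(t)|=O_p(L^2/N).
\]

Let $d_j=d(T_j)$, and call a jump \emph{large} if $x_j>1/L$.
Let $\mathsf a$ be the shift of $\Xi_1$ that adds $d$ to $\beta$ and adds $L\varsigma_\ell d_j/s_\ell^2$ to $G_j$ for each large jump.
The shifts of the $G_j$'s contribute at most $CL^4\sum_jx_j^2d_j^2=O_p(L^4/N)$ to $\|\mathsf a\|^2$, by \eqref{energy}. Thus,
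\begin{equation}\label{cost-a}
\|\mathsf a\|^2=\int_0^1\frac{d'(t)^2}{\nu_t^2}dt+o_p(1)=z^2N^{-1}\sum_b\nu_\ell^2\int f'^2+o_p(1).
\end{equation}

\emph{The compensating shift.}
The shift $\mathsf a$ changes the jump $\Delta_j(1,\beta_{T_j})^\top$ of $X$ by a vector $v_j$.
For a jump that is not large, $v_j=\Delta_jd_j(0,1)^\top$.
Uniformly over large jumps, we have $|\Delta_j|=ux_j(1+o_p(1))$ and
\[
v_j=\Delta_jd_j\Big\{\binom01+\frac{\varsigma_\ell}{s_\ell^2}\binom1{\beta_{T_j}}+o_p(1)\Big\}
=\Delta_jd_j\Big\{\frac{S_\ell a_\ell}{s_\ell^2}+o_p(1)\Big\}.
\]
Let $\mathsf b=-(\sum_jv_j\one_{\{t_i\ge T_j\}})_{i\le m}$, which depends only on $\mathcal S$, $\Xi_1$, and the signs.
The map $\mathcal T:(\Xi_1,\Xi_2)\mapsto(\Xi_1+\mathsf a,\Xi_2+\mathsf b)$ leaves every $Y_i$ unchanged and increases $I\beta^d$ by $2y/N_m$.

To bound $\|\mathsf b\|$, note that any decomposition with $\phi(0)=0$ satisfies
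\[
\|(\phi(t_i)+\phi_0(t_i))_i\|^2\le\int_0^1\phi'^\top\Sigma_t^{-1}\phi'\,dt+\sum_i\phi_0(t_i)^\top H_{t_i}^{-1}\phi_0(t_i).
\]
For a large jump, decompose the step $v_j\one_{\{t\ge T_j\}}$ by taking
$\phi_0(t)=\frac12\mathrm{sgn}(t-T_j)W_\ell((t-T_j)/h)v_j$, which makes $\phi$ absolutely continuous.
By \eqref{Slimit} and $mh=1/h$, the cost is $(1+o(1))h^{-1}v_j^\top S_\ell^{-1}v_j$.
W.h.p., the windows of the large jumps are disjoint and lie inside their blocks, so these costs add up to
\begin{equation}\label{cost-b}
(1+o_p(1))\,N\sum_{j\text{ large}}\frac{x_j^2d_j^2}{s_\ell^2}\le z^2N^{-1}\sum_b\nu_\ell^2\int f^2d\pi+o_p(1).
\end{equation}
For any step, the choice $\phi_0(t)=(1-(t-T_j)/h)_+\one_{\{t\ge T_j\}}v_j$ gives a cost of at most $C|v_j|^2/h$.
The signs are independent, so the remaining jumps contribute a vector whose squared norm has $\mathcal S$-conditional mean at most
\[
Cz^2N^{-1}\sum_{x_j\le1/L}x_j^2\bar U(\theta_j)^2=O_p(L^{r-2}).
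\]
Here we used the independence of these jumps from the anchors.
Combining \eqref{energy}, \eqref{cost-a}, and \eqref{cost-b}, we obtain
\begin{equation}\label{total}
\|\mathsf a\|^2+\|\mathsf b\|^2\le z^2\V^*+o_p(1),\qquad z^2\V^*=4y^2/\V+o_p(1).
\end{equation}

\emph{The concentration bound.}
Condition on $\mathcal S$ and apply the Cameron--Martin formula, first in $\Xi_2$ and then in $\Xi_1$.
For any bounded functional $\Upsilon$, this gives $\E[\Upsilon\mid\mathcal S]=\E[(\Upsilon\circ\mathcal T)\mathcal L\mid\mathcal S]$, where
\[
\log\mathcal L=-\|\mathsf a\|\mathcal N_1-\|\mathsf b\|\mathcal N_2-\tfrac12(\|\mathsf a\|^2+\|\mathsf b\|^2).
\]
Here $\mathcal N_1$ is a standard normal functional of $\Xi_1$, and $\mathcal N_2$ is standard normal and independent of $\Xi_1$ and the signs.
Let $R=N_m(\hat I_m-I\beta^d)$, so that $R\circ\mathcal T=R-2y$.
With $\Upsilon=\one_{\{R\le-y\}}$, we have
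\[
\PP(-y<R\le y\mid\mathcal S)=\E[\one_{\{R\le y\}}(1-\mathcal L)\mid\mathcal S]\le\E[(1-\mathcal L)_+\mid\mathcal S].
\]
By Jensen's inequality, the mean of $(1-\mathcal L)_+$ over $\mathcal N_2$ increases with $\|\mathsf b\|$.
Fix $\varepsilon>0$.
By \eqref{total}, at a cost $o_p(1)$, we may replace $\|\mathsf b\|^2$ by the $\mathcal S$-measurable bound $(z^2\V^*+\varepsilon-\|\mathsf a\|^2)_+$.
Then $\log\mathcal L$ is conditionally normal, w.h.p.\ with variance $z^2\V^*+\varepsilon$, and the right-hand side equals
$\PP(2|\mathcal N|<\sqrt{z^2\V^*+\varepsilon}\mid\mathcal S)$.
Taking expectations and letting $m\to\infty$ and then $\varepsilon\downarrow0$, we obtain
\[
\limsup_{m\to\infty}\PP(|R|<y)\le\PP(\sqrt\V\,|\mathcal N|<y).
\]
The bound on the mean squared error follows from $\E R^2=\int_0^\infty2y\,\PP(|R|\ge y)\,dy$ and Fatou's lemma. \done

\end{document}
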